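\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathrm{I}}
\newcommand{\two}{\mathrm{II}}

\title{Sharp and Higher-Order Convergence of the Reversible Heun Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reversible Heun method (Kidger et al.\ 2021) solves a Stratonovich SDE with one evaluation of the vector fields per step and can be inverted in closed form. Its known strong order is $1/2$, or $1$ for additive noise, and its weak order was left open. We improve both exponents and determine the weak order. First, we show that the unmodified method has strong order $1$ exactly when the diffusion vector fields commute along the solution. Otherwise it has the smallest asymptotic error constant of any method based on the same Brownian increments. Second, we prove weak order $1$ in general and weak order $2$ for additive noise, where the error expands in even powers of the step size. Third, we introduce a \emph{shifted reversible Heun method} of strong order $3/2$ for additive noise. It remains exactly reversible and uses one drift evaluation per step, whereas the derivative-free methods of this order known to us use at least two. Fourth, we show that the original recursion reaches \emph{any} strong order for general noise when its inputs are computed from iterated integrals of Brownian motion. The rates also hold for parameter gradients.
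\end{abstract}

\section{Introduction}

\paragraph{Reversible solvers}
A Neural SDE is trained by differentiating a numerical solve. When each solver step has a closed-form inverse, the trajectory can be rebuilt during the backward pass, so exact gradients of the discretisation are available without storing it. Such solvers are called algebraically reversible.

\paragraph{The reversible Heun method}
Kidger, Foster, Li and Lyons \cite{KFLL} introduced an algebraically reversible SDE solver that evaluates the drift and diffusion once per step. Their main theorem gives strong order $1/2$, and order $1$ for constant diffusion; see also \cite{Kthesis}. They observed weak order $2$ numerically for additive noise and left the weak analysis to future work \cite[Appendix D.4]{KFLL}.

\paragraph{Later reversible methods}
McCallum and Foster \cite{MF} construct reversible ODE solvers of any order. Blasingame and Liu \cite{Rex} extend the construction to the additive-noise SDEs of diffusion models. Their main convergence theorems concern the reversible solver for ODEs and the underlying non-reversible scheme for SDEs. Shmelev, Thompson and Salvi \cite{EES} obtain better stability with approximately reversible schemes of strong order $1/2$ and weak order $1$.

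\paragraph{Non-reversible benchmarks}
The classical two-stage Heun method has strong order $1$ for commutative noise \cite{Rum}. Brownian increments alone cannot in general give more than order $1/2$, or order $1$ for additive noise \cite{CC}. Methods attaining the best constant are called asymptotically efficient \cite{Newton,CG}. With one more Gaussian vector per step, order $3/2$ is possible for additive noise. The derivative-free methods that achieve it, such as SRA1 \cite{Ros}, those of Foster, dos Reis and Strange \cite{FRS}, and that of Yang and Wang \cite{YW}, use at least two drift evaluations per step.

\subsection{Contributions}

First, we determine the strong order of the unmodified method. It stays within $O(h)$ of the conditional expectation of the solution given the increments. It is therefore asymptotically efficient for non-commutative noise, and we show that it has order $1$ for commutative noise.

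Second, we answer the weak convergence question of \cite{KFLL} and expand the weak error to all orders.

Third, we raise the strong order for additive noise to $3/2$, keeping exact reversibility and one evaluation per step. On an exactly solvable example, the new method is asymptotically more accurate, for the same number of drift evaluations, than every two-evaluation method that uses the standard pair of Gaussian vectors per step.

Finally, we show that the recursion has no order barrier: changing only its inputs gives any strong order for general noise. Table \ref{tab} collects the results.

\begin{table}[h]
\centering
\caption{Orders of convergence of the reversible Heun recursion.}\label{tab}
\begin{tabular}{@{}llllll@{}}
\toprule
Error & Noise & Brownian data & In \cite{KFLL} & Here & Theorem\\
\midrule
Strong & general & increments & $1/2$ & $1/2$, best constant & \ref{thm:strong}\\
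Strong & commutative & increments & $1/2$ & $1$ & \ref{thm:strong}\\
Weak & general & increments & not studied & $1$ & \ref{thm:weak}\\
Weak & additive & increments & $2$ observed & $2$ proved & \ref{thm:weak}\\
Strong & additive & increments, time integrals & $1$ & $3/2$ & \ref{thm:shift}\\
Strong & general & iterated integrals & $1/2$ & any & \ref{thm:any}\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\subsection{Setting}
Let $W$ be a $d$-dimensional Brownian motion with filtration $(\cF_t)$. We consider
\begin{equation}\label{eq:sde}
\dd y_t=f(y_t)\,\dd t+\sum_{i=1}^d g_i(y_t)\circ\dd W^i_t,\qquad t\in[0,T],
\end{equation}
with $y_0\in\R^e$ deterministic. Time may be included as a coordinate of $y$. Put $V_0=f$, $V_i=g_i$, $X_t=(t,W_t)$, and $V(y)x=\sum_{i=0}^dV_i(y)x^i$. The noise is \emph{commutative} if all brackets $[g_i,g_j]=g_j'g_i-g_i'g_j$ vanish. It is \emph{additive} if $g=(g_1,\dots,g_d)$ is a constant matrix $\sigma$.

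\paragraph{Standing assumption}
Fix a splitting $y=(y^\one,y^\two)$ of the coordinates, in which either block may be empty. Let $\cC$ be the class of vector fields
\[
y\mapsto\big(\alpha(y^\one),\ \beta(y^\one)y^\two+\gamma(y^\one)\big),
\]
where $\alpha,\beta,\gamma$ are smooth and bounded together with all their derivatives. We assume throughout that $V_0,\dots,V_d\in\cC$. An empty second block gives the bounded setting of \cite{KFLL}, with more derivatives. The second block lets us treat affine SDEs and gradients at the same time.

We write $\cP$ for the smooth functions whose derivatives of every order grow at most polynomially, and $\|\cdot\|_p$ for the $L^p$ norm. Below, $p\in[1,\infty)$ is arbitrary, $h=T/N$ and $t_n=nh$. Constants $C$ may depend on $p$ and on the problem, but not on $N$.

\subsection{The solver}
Given inputs $x_0,x_1,\ldots\in\R^{1+d}$, set $Y_0=Z_0=y_0$ and
\begin{equation}\label{eq:rh}
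\begin{aligned}
Z_{n+1}&=2Y_n-Z_n+V(Z_n)x_n,\\
Y_{n+1}&=Y_n+\tfrac12\big(V(Z_n)+V(Z_{n+1})\big)x_n.
\end{aligned}
\end{equation}
Each step needs one new evaluation of $V$ and is undone by a step with input $-x_n$. The reversible Heun method \cite{KFLL} is the case $x_n=(h,\Delta W_n)$, where $\Delta W_n=W_{t_{n+1}}-W_{t_n}$.

\subsection{The doubled equation}
For $S=(P,Q)\in\R^{2e}$ define
\[
A_i(S)=(0,V_i(P)),\qquad B_i(S)=(V_i(Q),0),\qquad U_i=A_i+B_i,\qquad \pi(S)=\tfrac12(P+Q).
\]
Then $\bar y_t=(y_t,y_t)$ solves the \emph{doubled equation} $\dd S=\sum_iU_i(S)\circ\dd X^i$, whose generator is $\cL=U_0+\frac12\sum_{i\ge1}U_i^2$. The time-one flows of $\sum_ix^iA_i$ and $\sum_ix^iB_i$ are the shears
\[
\sfa_x(P,Q)=(P,\,Q+V(P)x),\qquad \sfb_x(P,Q)=(P+V(Q)x,\,Q).
\]
They satisfy $\sfa_x\sfa_{x'}=\sfa_{x+x'}$ and $\sfb_x\sfb_{x'}=\sfb_{x+x'}$.

\begin{lemma}[Splitting form]\label{lem:split}
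Let $\widetilde Z_n=2Y_n-Z_n$. For arbitrary inputs, $\sfb_{x_n}\sfa_{x_n}(Z_n,\widetilde Z_n)=(\widetilde Z_{n+1},Z_{n+1})$ and
\[
\sfa_{x_{n+1}}\,\sfb_{x_n+x_{n+1}}\,\sfa_{x_n}(Z_n,\widetilde Z_n)=(Z_{n+2},\widetilde Z_{n+2}).
\]
\end{lemma}
\begin{proof}
Equation \eqref{eq:rh} is equivalent to $Z_{n+1}=\widetilde Z_n+V(Z_n)x_n$ and $\widetilde Z_{n+1}=Z_n+V(Z_{n+1})x_n$. This is the first identity. The same equations at $n+1$ say that $\sfa_{x_{n+1}}\sfb_{x_{n+1}}(\widetilde Z_{n+1},Z_{n+1})=(Z_{n+2},\widetilde Z_{n+2})$.
\end{proof}

Thus two steps form one Strang splitting step for the doubled equation. For ODEs this is classical: $Y_n$ is Gragg's smoothed midpoint value \cite{Gragg}, and the doubling goes back to Stetter \cite{Stetter}; see \cite[Section II.9]{HNW} and \cite[Section 9]{BCM}.

\subsection{Gradients}
Suppose that the $V_i$ depend on a scalar parameter $\theta$ and are smooth in $(\theta,y)$, bounded together with all derivatives. Let $y_0$ be smooth in $\theta$. Then $(y,J)=(y,\partial_\theta y)$ solves an SDE with vector fields $(V_i,\,V_i'J+\partial_\theta V_i)$, which belong to $\cC$. Differentiating \eqref{eq:rh}, or its variant \eqref{eq:shift} below, gives the same scheme applied to this larger SDE.

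This lift preserves Lie brackets and constant vector fields. Hence noise that is commutative, or additive, for all $\theta$ remains so. All four theorems below therefore apply to $(Y_n,\partial_\theta Y_n)$. In particular, the test function $\varphi'(y)J$ in Theorem \ref{thm:weak} controls the bias of the training gradient $\partial_\theta\varphi(Y_N)$.

\section{Exact strong order}

Let $\cG=\sigma(\Delta W_0,\dots,\Delta W_{N-1})$. Let $\Phi_{s,t}$ be the stochastic flow of \eqref{eq:sde}, and define
\[
\kappa=\frac14\sum_{i<j}\int_0^T\E\big|\Phi_{t,T}'(y_t)\,[g_i,g_j](y_t)\big|^2\,\dd t.
\]

\begin{theorem}\label{thm:strong}
The reversible Heun method has the following properties.
\begin{enumerate}
\item[(i)] $\max_n\|Y_n-\E[y_{t_n}|\cG]\|_p\le Ch$. Consequently every $\cG$-measurable $\widehat Y$ satisfies
\[
\E|Y_N-y_T|^2\le\E|\widehat Y-y_T|^2+Ch^2.
\]
\item[(ii)] $\E|Y_N-y_T|^2=\kappa h+o(h)$.
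\item[(iii)] $\kappa=0$ if and only if, almost surely, $[g_i,g_j](y_t)=0$ for all $i,j,t$. In that case
\[
\max_n\|Y_n-y_{t_n}\|_p\le Ch.
\]
\end{enumerate}
\end{theorem}

In particular the method has strong order $1$ for every SDE in our class with scalar noise.

\paragraph{Idea of the proof}
Commutativity of \eqref{eq:sde} does not pass to the splitting, because $A_i$ and $B_i$ need not commute even when $d=1$. So the components $Z_n$ and $\widetilde Z_n$ can each carry an error of size $\sqrt h$. The part caused by the splitting cancels in their average $Y_n$. Up to $O(h)$, what remains is a linear function of the L\'evy areas, with conditional mean zero given $\cG$. The proof is in Appendix \ref{app:strong}.

\section{Weak convergence}

\begin{theorem}\label{thm:weak}
Let $\varphi\in\cP$. The reversible Heun method satisfies $|\E\varphi(Y_N)-\E\varphi(y_T)|\le Ch$. For additive noise,
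\[
|\E\varphi(Y_N)-\E\varphi(y_T)|\le Ch^2.
\]
Moreover there are constants $c_1,c_2,\dots$ such that, for every $m$ and for even $N$,
\[
\E\varphi(Y_N)-\E\varphi(y_T)=\sum_{j=1}^mc_jh^j+O(h^{m+1}).
\]
For additive noise, $c_j=0$ for every odd $j$.
\end{theorem}

\paragraph{Extrapolation}
Richardson extrapolation therefore gives any weak order from reversible solves driven by ordinary increments. For additive noise, combining step sizes $h/2$ and $h$ with weights $4/3$ and $-1/3$ already gives weak order $4$.

\paragraph{Idea of the proof}
Lemma \ref{lem:split} makes the argument of Talay and Tubaro \cite{TT} available. For additive noise the transition operator of two steps is a palindromic product, and this removes the odd powers as in Gragg's theorem. Symmetry is used for a related purpose in \cite{OTV}. The proof is in Appendix \ref{app:weak}.

\subsection{Examples}
Two classical examples \cite{CC} show that these orders are sharp. Take $y_0=0$ and $\dd y^1=\dd W^1$, with either $\dd y^2=y^1\circ\dd W^2$ or $\dd y^2=y^1\,\dd t$. In both cases the second coordinate $Y_N^2$ is the trapezoidal rule, which equals $\E[y_T^2|\cG]$. Hence
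\[
\E(y_T^2)^2-\E(Y_N^2)^2=\E(y_T^2-Y_N^2)^2,
\]
and this equals $Th/4$ in the first case and $Th^2/12$ in the second. So neither weak order can be raised, and neither can the strong order in Theorem \ref{thm:strong}(iii).

\section{Shifted reversible Heun method}

In this section the noise is additive. By the last example, strong order above $1$ needs more than increments. We use the space-time L\'evy areas
\[
H_n=\frac1h\int_{t_n}^{t_{n+1}}(W_t-W_{t_n})\,\dd t-\frac12\Delta W_n\sim\mathcal N\Big(0,\frac h{12}I\Big),
\]
which are independent of each other and of the increments \cite{FLO}.

\paragraph{Solver}
Let $c=\frac12\big(1-\sqrt{11/12}\big)\approx0.0213$, so that $c^2+\frac1{48}=c$. Put
\[
\ell_n=\tfrac12H_n+c\,\Delta W_n,\qquad r_n=\tfrac12H_n-c\,\Delta W_n.
\]
Define shifts $\eta_n=r_{n-1}+\ell_n$ for $0<n<N$, with $\eta_0=2\ell_0$ and $\eta_N=2r_{N-1}$. Starting from $Y_0=Z_0=y_0$, and writing $F_n=f(Z_n+\sigma\eta_n)$, iterate
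\begin{equation}\label{eq:shift}
\begin{aligned}
Z_{n+1}&=2Y_n-Z_n+hF_n+\sigma\Delta W_n,\\
Y_{n+1}&=Y_n+\tfrac h2(F_n+F_{n+1})+\sigma\Delta W_n.
\end{aligned}
\end{equation}

\paragraph{Reversibility and cost}
The pair $(Y_n+\sigma\eta_n,\,Z_n+\sigma\eta_n)$ obeys the recursion \eqref{eq:rh} with inputs $(h,\,\Delta W_n+\eta_{n+1}-\eta_n)$. So the method is algebraically reversible and needs one new drift evaluation per step.

\begin{theorem}\label{thm:shift}
For additive noise, the method \eqref{eq:shift} satisfies $\max_n\|Y_n-y_{t_n}\|_p\le Ch^{3/2}$.
\end{theorem}

\paragraph{Idea of the proof}
Shifting the evaluation point by a space-time L\'evy area removes the leading quadrature error. We take this device from \cite{FRS}. The variance of the shift, however, creates a bias through $f''$, which two-stage methods correct with their second evaluation. Here it is corrected by the term $c(\Delta W_n-\Delta W_{n-1})$ in $\eta_n$. Summation by parts turns this term into a quadratic covariation with $f'(y)$, whose sign is opposite to that of the bias. The equation for $c$ makes the cancellation exact. Sharing noise between neighbouring steps also underlies the Leimkuhler--Matthews method for invariant measures \cite{LM}. The proof is in Appendix \ref{app:shift}.

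\subsection{Example}\label{sec:example}
A saved evaluation is useful only if it is not lost in the error constant. Consider $\dd y^1=\dd W$, $\dd y^2=(y^1)^2\,\dd t$ with $y_0=0$, which isolates the $f''$ term. A direct calculation (Appendix \ref{app:example}) gives the mean-square error of \eqref{eq:shift} as
\[
\Big(\frac{11}{240}+4c^2+o(1)\Big)Th^3\approx0.0476\,Th^3.
\]
A two-evaluation method with the same number of drift evaluations has step size $2h$. If it uses only $(\Delta W,H)$ on its steps, as SRA1 does, its mean-square error is at least
\[
\frac7{900}\,T(2h)^3\approx0.0622\,Th^3.
\]
In this comparison the shifted method draws twice as many Gaussian variables.

\section{Arbitrary strong order}

We return to general noise. The \emph{weight} of an iterated integral of $X=(t,W)$ is its number of Brownian integrations plus twice its number of time integrations.

\begin{theorem}\label{thm:any}
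For every integer $q\ge1$ there are an even integer $K$ and an explicit Borel map, both depending only on $d$ and $q$, with the following property. The map sends the Stratonovich iterated integrals of $X$ of weight at most $2q$ over an interval to $K$ inputs in $\R^{1+d}$. Let $N$ be a multiple of $K$, put $\delta=KT/N$, and run \eqref{eq:rh} with the inputs obtained from the successive intervals $[k\delta,(k+1)\delta]$. Then
\[
\max_k\big(\|Y_{kK}-y_{k\delta}\|_p+\|Z_{kK}-y_{k\delta}\|_p\big)\le CN^{-q}.
\]
\end{theorem}

For $q=1$ this gives a derivative-free, exactly reversible method of strong order $1$ for non-commutative noise. It uses the same data as the Milstein method.

\paragraph{Idea of the proof}
By Lemma \ref{lem:split}, the recursion can realise any product of shears in which the $\sfa$-parameters and the $\sfb$-parameters have the same sum. Chow's theorem supplies such a product matching the Brownian signature to any prescribed weight. Matching iterated integrals with a piecewise linear path is also the principle of \cite{FRS}. Here every piece is solved exactly by an invertible shear. The proof is in Appendix \ref{app:any}.

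\section{Discussion}

\subsection{Limitations}
We assume smooth coefficients, whereas \cite{KFLL} needs two bounded derivatives for its lower rates. All results concern a fixed time horizon and uniform steps or blocks. We do not improve the linear stability of the method, and the constants may grow exponentially in $T$.

Theorem \ref{thm:any} is mainly of theoretical interest. Its iterated integrals are hard to sample, we have not optimised $K$, and some inputs have negative time components. Theorems \ref{thm:strong}, \ref{thm:weak} and \ref{thm:shift} need only Gaussian variables. Our examples are exact calculations; we report no numerical experiments.

\section{Conclusion}
With one evaluation per step, the reversible Heun method has strong order $1$ for commutative noise, the optimal constant otherwise, and weak order $2$ for additive noise. Changing its inputs raises the strong order to $3/2$ for additive noise with no further evaluations, and to any order when iterated integrals are available.

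\begin{thebibliography}{99}\small
\bibitem{KFLL} P. Kidger, J. Foster, X. Li and T. Lyons. Efficient and accurate gradients for Neural SDEs. \emph{NeurIPS}, 2021. arXiv:2105.13493.
\bibitem{Kthesis} P. Kidger. \emph{On Neural Differential Equations}. DPhil thesis, Oxford. arXiv:2202.02435.
\bibitem{MF} S. McCallum and J. Foster. Efficient, accurate and stable gradients for Neural ODEs. arXiv:2410.11648.
\bibitem{Rex} Z. W. Blasingame and C. Liu. Rex: a family of reversible exponential (stochastic) Runge--Kutta solvers. \emph{ICML}, 2026. arXiv:2502.08834.
\bibitem{EES} D. Shmelev, L. Thompson and C. Salvi. Explicit and effectively symmetric schemes for Neural SDEs on Lie groups. arXiv:2509.20599.
\bibitem{Rum} W. R\"umelin. Numerical treatment of stochastic differential equations. \emph{SIAM J. Numer. Anal.} 19, 1982.
\bibitem{CC} J. M. C. Clark and R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In \emph{Stochastic Differential Systems}, Springer, 1980.
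\bibitem{Newton} N. J. Newton. Asymptotically efficient Runge--Kutta methods for a class of It\^o and Stratonovich equations. \emph{SIAM J. Appl. Math.} 51, 1991.
\bibitem{CG} F. Castell and J. Gaines. The ordinary differential equation approach to asymptotically efficient schemes for solution of stochastic differential equations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 1996.
\bibitem{Ros} A. R\"o{\ss}ler. Runge--Kutta methods for the strong approximation of solutions of stochastic differential equations. \emph{SIAM J. Numer. Anal.} 48, 2010.
\bibitem{FRS} J. Foster, G. dos Reis and C. Strange. High order splitting methods for SDEs satisfying a commutativity condition. \emph{SIAM J. Numer. Anal.} 62, 2024. arXiv:2210.17543.
\bibitem{YW} B. Yang and X. Wang. Accelerating Langevin Monte Carlo via efficient stochastic Runge--Kutta methods beyond log-concavity. arXiv:2605.07939.
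\bibitem{Gragg} W. B. Gragg. On extrapolation algorithms for ordinary initial value problems. \emph{SIAM J. Numer. Anal.} 2, 1965.
\bibitem{Stetter} H. J. Stetter. Symmetric two-step algorithms for ordinary differential equations. \emph{Computing} 5, 1970.
\bibitem{HNW} E. Hairer, S. P. N{\o}rsett and G. Wanner. \emph{Solving Ordinary Differential Equations I}. Springer, 1993.
\bibitem{BCM} S. Blanes, F. Casas and A. Murua. Splitting methods for differential equations. \emph{Acta Numerica} 33, 2024. arXiv:2401.01722.
\bibitem{TT} D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.} 8, 1990.
\bibitem{OTV} K. Oshima, J. Teichmann and D. Velu\v{s}\v{c}ek. A new extrapolation method for weak approximation schemes with applications. \emph{Ann. Appl. Probab.} 22, 2012.
\bibitem{FLO} J. Foster, T. Lyons and H. Oberhauser. An optimal polynomial approximation of Brownian motion. \emph{SIAM J. Numer. Anal.} 58, 2020.
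\bibitem{LM} B. Leimkuhler and C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. \emph{Appl. Math. Res. Express}, 2013.
\bibitem{Kunita} H. Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{Krylov} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{KP} P. E. Kloeden and E. Platen. \emph{Numerical Solution of Stochastic Differential Equations}. Springer, 1992.
\bibitem{MT} G. N. Milstein and M. V. Tretyakov. \emph{Stochastic Numerics for Mathematical Physics}. Springer, 2004.
\bibitem{FV} P. K. Friz and N. B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
\end{thebibliography}

\appendix
\section{Error analysis}

\subsection{Notation and definitions}

We write $\xi=O(h^\gamma)$ if $\|\xi\|_p\le C_ph^\gamma$ for every finite $p$, uniformly in $N$ and in all time indices. By H\"older's inequality these orders multiply. Steps are grouped into blocks of length $\delta=Kh$ with $K$ fixed, and $\E_k=\E[\,\cdot\,|\cF_{k\delta}]$.

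\paragraph{Residuals}
If each $\rho_k$ is $\cF_{(k+1)\delta}$-measurable and $p\ge2$, then
\begin{equation}\label{eq:B}
\Big\|\sum_{j<k}\rho_j\Big\|_p^2\le C\sum_{j<k}\Big(\|\rho_j\|_p^2+h^{-1}\|\E_j\rho_j\|_p^2\Big).
\end{equation}
This follows from the Burkholder and Minkowski inequalities for $\sum(\rho_j-\E_j\rho_j)$, and from Cauchy--Schwarz for $\sum\E_j\rho_j$. We write $\rho_k=\cR(\gamma)$ if, in addition, $\rho_k=O(h^{\gamma+1/2})$ and $\E_k\rho_k=O(h^{\gamma+1})$. The partial sums are then $O(h^\gamma)$.

A \emph{multiplier} is a scalar $\xi_k$ that is $\cF_{(k+1)\delta}$-measurable and independent of $\cF_{k\delta}$, with $\xi_k=O(h^{1/2})$ and $\E\xi_k=O(h)$.

\paragraph{The class $\cC$}
Call a random matrix \emph{tame} if it is block lower triangular, its diagonal blocks are bounded by a deterministic constant, and its remaining block is $O(1)$. The following facts are immediate from the definition of $\cC$.
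\begin{itemize}
\item $\cC$ is a vector space, and $F'\widetilde F\in\cC$ whenever $F,\widetilde F\in\cC$.
\item Each $F\in\cC$, and each of its derivatives, has at most linear growth.
\item If $F\in\cC$ and $y,z=O(1)$, then $F'(y)$ is tame, and $F(y)-F(z)=M(y-z)$ with the tame matrix $M=\int_0^1F'(z+s(y-z))\,\dd s$.
\item $A_i,B_i\in\cC$ on $\R^{2e}$, for the splitting $((P^\one,Q^\one),(P^\two,Q^\two))$.
\end{itemize}

An SDE with vector fields in $\cC$ consists of an equation with smooth bounded coefficients, followed by a linear equation with bounded coefficients. The standard theory of stochastic flows and of $L^p$-differentiability applies to the two in turn \cite[Chapter 4]{Kunita}, \cite[Chapter 2]{Krylov}. The flow has an invertible Jacobian. The flow and each of its spatial derivatives are $L^p$-continuous in $(s,t,y)$, with $L^p$ norms at most $C(1+|y|)$.

By the Feynman--Kac formula it follows that the problem $\partial_t\psi=\cL\psi+\chi$, with initial value and source in $\cP$, has exactly one solution in $\cP$. For functions of $(t,S)$, membership of $\cP$ includes time derivatives and is uniform in $t\in[0,T]$.

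\paragraph{Words}
We regard the $A_i,B_i$ both as letters and as differential operators. A word $\omega=E_1\cdots E_l$ acts by $\omega\psi=E_1(\cdots(E_l\psi))$. The letters $A_0,B_0$ have weight $2$, the other (\emph{noise}) letters have weight $1$, and $|\omega|$ is the total weight. For nonempty $\omega$ we have $F_\omega:=\omega\,\mathrm{id}\in\cC$.

If the letters of $\omega$ have subscripts $i_1,\dots,i_l$, put
\[
\X_k^\omega=\int_{k\delta<s_1<\dots<s_l<(k+1)\delta}\circ\,\dd X^{i_1}_{s_1}\cdots\circ\dd X^{i_l}_{s_l}=O(h^{|\omega|/2}),\qquad \X_k=\sum_\omega\X_k^\omega\,\omega.
\]
The symmetry $W\mapsto-W$ gives $\E\X_k^\omega=0$ when $|\omega|$ is odd. The Stratonovich--Taylor expansion \cite[Sections 5.6 and 5.10]{KP} states that, for $\psi\in\cP$,
\begin{equation}\label{eq:ST}
\psi(\bar y_{(k+1)\delta})=\sum_{|\omega|\le m}\X_k^\omega\,(\omega\psi)(\bar y_{k\delta})+O(h^{(m+1)/2}).
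\end{equation}

\subsection{Error estimates for products of shears}

The next three lemmas adapt the usual passage from local to global error \cite{MT} to the class $\cC$.

\begin{lemma}[Stability]\label{lem:stab}
We have $\eps_k=O(h^\gamma)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\eps_0=0$ and $\eps_{k+1}=\eps_k+\sum_a\xi_{k,a}M_{k,a}\eps_k+\cR(\gamma)$. Here $a$ runs over a fixed finite set, the $\xi_{k,a}$ are multipliers, and the $M_{k,a}$ are tame and $\cF_{k\delta}$-measurable.
\item[(b)] $\eps_k=h\sum_{j<k}M_{k,j}\eps_j+O(h^\gamma)$ with $M_{k,j}$ tame. No adaptedness is needed.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), the first block satisfies a closed recursion with bounded matrices. By \eqref{eq:B} and independence,
\[
\|\eps_k^\one\|_p^2\le Ch^{2\gamma}+Ch\sum_{j<k}\|\eps_j^\one\|_p^2.
\]
Gronwall's inequality gives $\eps_k^\one=O(h^\gamma)$. In the recursion for the second block, the terms containing $\eps_k^\one$ are now $\cR(\gamma)$, so the same argument applies. In case (b), treat the blocks in the same order, with the triangle inequality in place of \eqref{eq:B}.
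\end{proof}

Fix letters $E_1,\dots,E_L$. Let $\Psi(S,s)$ be the result of applying the shears $S\mapsto S+s_jE_j(S)$ for $j=1,\dots,L$ in turn. A \emph{shear scheme} is a recursion
\[
S_0=\bar y_0,\qquad S_{k+1}=\Psi(S_k,s^{(k)}),
\]
where $s^{(k)}$ is a function of $(W_t-W_{k\delta})_{t\in[k\delta,(k+1)\delta]}$ and $s_j^{(k)}=O(h^{|E_j|/2})$. Its \emph{signature} is the formal series
\[
\Xi_k=\exp(s_1^{(k)}E_1)\cdots\exp(s_L^{(k)}E_L)=\sum_\omega\Xi_k^\omega\,\omega.
\]
We require that $\E\Xi_k^\omega=0$ when $|\omega|=1$.

\begin{lemma}[Taylor expansion]\label{lem:taylor}
If $S=O(1)$ and $\psi\in\cP$, then
\[
\psi(\Psi(S,s^{(k)}))=\sum_{|\omega|\le m}\Xi_k^\omega\,(\omega\psi)(S)+O(h^{(m+1)/2}).
\]
Moreover every shear scheme has $S_k=O(1)$.
\end{lemma}
\begin{proof}
By induction on $L$, we have $\Psi(S,s)-S=(\alpha,\,\beta S^\two+\gamma)$, where $\alpha,\beta,\gamma$ are functions of $(S^\one,s)$. They and their $s$-derivatives are bounded by polynomials in $|s|$, uniformly in $S^\one$. So each $s$-derivative of $\Psi$ is at most $C(1+|S|)(1+|s|)^C$.

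Each shear is the flow of its vector field. Hence the Taylor series of $s\mapsto\psi(\Psi(S,s))$ at zero is $(\exp(s_1E_1)\cdots\exp(s_LE_L)\psi)(S)$. Apply Taylor's theorem to degree $m$, and move the monomials of weight above $m$ into the remainder. This proves the expansion.

For $m=1$ and $\psi=\mathrm{id}$, the same argument gives
\[
S_{k+1}-S_k=\sum_{|\omega|=1}\Xi_k^\omega F_\omega(S_k)+\rho_k,\qquad|\rho_k|\le(1+|S_k|)\,\xi_k,
\]
where $\xi_k=O(h)$ is independent of $\cF_{k\delta}$. By \eqref{eq:B}, $\|S_k\|_p^2\le C+Ch\sum_{j<k}\|S_j\|_p^2$. Gronwall's inequality finishes the proof.
\end{proof}

\begin{lemma}[Global error]\label{lem:global}
Let $m\ge1$. Suppose that a shear scheme has $\Xi_k^\omega=\X_k^\omega$ for $|\omega|\le m$, and $\E\Xi_k^\omega=\E\X_k^\omega$ for $|\omega|=m+1$. Then $S_k-\bar y_{k\delta}=O(h^{m/2})$.
\end{lemma}
\begin{proof}
Put $\eps_k=S_k-\bar y_{k\delta}$. Subtracting \eqref{eq:ST} from the expansion in Lemma \ref{lem:taylor}, both to weight $m+1$, gives
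\begin{align*}
\eps_{k+1}=\eps_k&+\sum_{1\le|\omega|\le m+1}\X_k^\omega\big(F_\omega(S_k)-F_\omega(\bar y_{k\delta})\big)\\
&+\sum_{|\omega|=m+1}(\Xi_k^\omega-\X_k^\omega)F_\omega(S_k)+O(h^{m/2+1}).
\end{align*}
The second line is $\cR(m/2)$, and the $\X_k^\omega$ are multipliers. Apply Lemma \ref{lem:stab}(a).
\end{proof}

\subsection{Strong convergence: proof of Theorem \ref{thm:strong}}\label{app:strong}

Take $\delta=2h$ and $S_k=(P_k,Q_k)=(Z_{2k},\widetilde Z_{2k})$. Within block $k$, write $u=\Delta W_{2k}$ and $v=\Delta W_{2k+1}$. Let $\mathsf A(u)=\prod_{i\ge1}\exp(u^iA_i)$, and define $\mathsf B(u)$ likewise. By Lemma \ref{lem:split}, $S_k$ is a shear scheme with signature
\begin{equation}\label{eq:sig}
\Xi_k=\exp(hA_0)\,\mathsf A(u)\,\mathsf B(u)\exp(2hB_0)\,\mathsf B(v)\,\mathsf A(v)\exp(hA_0).
\end{equation}
Its part of weight $1$ is $\sum_{i\ge1}(u+v)^iU_i$. The mean of its part of weight $2$ is
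\begin{equation}\label{eq:gen}
2hU_0+h\sum_{i\ge1}(A_i^2+A_iB_i+B_iA_i+B_i^2)=\delta\cL.
\end{equation}
The same two statements hold for $\X_k$. So Lemma \ref{lem:global} with $m=1$ gives
\begin{equation}\label{eq:half}
S_k-\bar y_{k\delta}=O(h^{1/2}),
\end{equation}
which is the rate in \cite{KFLL}. We now refine it for the average $Y_{2k}=\pi(S_k)$.

\paragraph{Local expansion of the average}
For a $d\times d$ matrix $M$ put
\[
G(P,Q)[M]=\sum_{i,j}M^{ij}g_j'(Q)g_i(P),\qquad G(y)=G(y,y).
\]
The It\^o drift is $\tilde f=f+\frac12G[I]\in\cC$. Apply Lemma \ref{lem:taylor} with $m=3$. The terms of weight $3$ are odd in $(u,v)$, so
\begin{align*}
P_{k+1}&=P_k+\delta f(Q_k)+g(Q_k)(u+v)+G(P_k,Q_k)[u\otimes(u+v)]+\cR(1),\\
Q_{k+1}&=Q_k+\delta f(P_k)+g(P_k)(u+v)+G(Q_k,P_k)[(u+v)\otimes v]+\cR(1).
\end{align*}
Write $Y=Y_{2k}$, $P_k=Y+D$ and $Q_k=Y-D$. By \eqref{eq:half}, $D=O(h^{1/2})$, so $G(P_k,Q_k)$ and $G(Q_k,P_k)$ both equal $G(Y)+O(h^{1/2})$. Terms linear in $D$ cancel in symmetric sums:
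\[
V_i(P_k)+V_i(Q_k)=2V_i(Y)+O(h),\qquad G(P_k,Q_k)+G(Q_k,P_k)=2G(Y)+O(h).
\]
All these quantities are $\cF_{k\delta}$-measurable, and both $u\otimes(u+v)$ and $(u+v)\otimes v$ have mean $hI$. Averaging the two expansions therefore gives
\begin{equation}\label{eq:Yloc}
Y_{2k+2}=Y+\delta\tilde f(Y)+g(Y)(u+v)+G(Y)[\mu_k]+\cR(1),
\end{equation}
where $\mu_k=\frac12u\otimes u+u\otimes v+\frac12v\otimes v-hI$ is centred.

Let $\Lambda_k$ be the sum, over the two steps $n=2k,2k+1$, of the L\'evy area matrices with entries
\[
\frac12\int_{t_n}^{t_{n+1}}\big((W_t^i-W^i_{t_n})\,\dd W_t^j-(W_t^j-W^j_{t_n})\,\dd W_t^i\big).
\]
By Chen's relation, the second iterated integral of $W$ over the block is $\mu_k+hI+\Lambda_k$. So with $y=y_{k\delta}$, equation \eqref{eq:ST} gives
\begin{equation}\label{eq:yloc}
y_{(k+1)\delta}=y+\delta\tilde f(y)+g(y)(u+v)+G(y)[\mu_k+\Lambda_k]+\cR(1).
\end{equation}

The $\Lambda_k$ are conditionally independent given $\cG$. Also $\E[\Lambda_k|\cG]=0$, because reversing the order of the Brownian increments within a step preserves $\Delta W_n$ and negates the area. By the It\^o isometry, the entries $\Lambda_k^{ij}$ with $i<j$ are uncorrelated and have variance $h^2/2$. Finally,
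\begin{equation}\label{eq:bracket}
G(y)[\Lambda_k]=\sum_{i<j}[g_i,g_j](y)\,\Lambda_k^{ij}.
\end{equation}

\paragraph{Proof of (i)}
Put $\eps_k=y_{k\delta}-Y_{2k}$, which is $O(h^{1/2})$ by \eqref{eq:half}, and let
\[
\Pi_k=I+\delta\tilde f'(Y_{2k})+\sum_i(u+v)^ig_i'(Y_{2k}).
\]
Subtract \eqref{eq:Yloc} from \eqref{eq:yloc}. Linearising $\tilde f$ and $g$ at $Y$ leaves $\cF_{k\delta}$-measurable errors of size $O(h)$, multiplied by $\delta$ or by $u+v$. The term $(G(y)-G(Y))[\mu_k+\Lambda_k]$ is $O(h^{3/2})$ and has conditional mean zero. Hence
\[
\eps_{k+1}=\Pi_k\eps_k+G(Y_{2k})[\Lambda_k]+\cR(1).
\]
Define $\zeta_0=0$ and
\begin{equation}\label{eq:zeta}
\zeta_{k+1}=\Pi_k\zeta_k+G(Y_{2k})[\Lambda_k].
\end{equation}
Lemma \ref{lem:stab}(a) gives $\eps_k-\zeta_k=O(h)$. Over the single step from $2k$ to $2k+1$, both the solution and $Y$ change by $g(Y_{2k})u+O(h)$. So for every $n$,
\begin{equation}\label{eq:rep}
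y_{t_n}-Y_n=\zeta_{\lfloor n/2\rfloor}+O(h).
\end{equation}
All $\Pi_k$ and $Y_n$ are $\cG$-measurable, so $\E[\zeta_k|\cG]=0$ by induction. Conditioning \eqref{eq:rep} on $\cG$ proves the first claim. The second follows because conditional expectation is an orthogonal projection in $L^2$.

\paragraph{Proof of (ii)}
Let $k_*=\lfloor N/2\rfloor$. Solving \eqref{eq:zeta} and conditioning on $\cG$ gives
\[
\E|\zeta_{k_*}|^2=\sum_{k<k_*}\E\big|\Pi_{k_*-1}\cdots\Pi_{k+1}\,G(Y_{2k})[\Lambda_k]\big|^2.
\]
Fix $k$, and put $s=(k+1)\delta$ and $J_t=\Phi'_{s,t}(y_s)$. Then
\[
\dd J_t=\tilde f'(y_t)J_t\,\dd t+\sum_ig_i'(y_t)J_t\,\dd W_t^i,\qquad J_s=I.
\]
On a block $j>k$, replacing $(y_t,J_t)$ by $(Y_{2j},J_{j\delta})$ changes the integrands by $O(h^{1/2})$. Thus $J_{(j+1)\delta}=\Pi_jJ_{j\delta}+\cR(1/2)$. Lemma \ref{lem:stab}(a), started at block $k+1$, gives uniformly in $k$
\[
\Pi_{k_*-1}\cdots\Pi_{k+1}=J_{k_*\delta}+O(h^{1/2})=\Phi'_{s,T}(y_{k\delta})+O(h^{1/2}).
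\]
The second equality uses $T-k_*\delta\le h$, the moment bounds for $\Phi''_{s,T}$, and the independence of $\Phi_{s,T}$ from $\cF_s$.

We may likewise replace $G(Y_{2k})$ by $G(y_{k\delta})$, with error $O(h^{1/2})$. Since $\Lambda_k$ is independent of $(y_{k\delta},\Phi_{s,T})$, equation \eqref{eq:bracket} gives
\[
\E|\zeta_{k_*}|^2=\frac h4\sum_{k<k_*}\delta\sum_{i<j}\E\big|\Phi'_{(k+1)\delta,T}(y_{k\delta})[g_i,g_j](y_{k\delta})\big|^2+O(h^{3/2}).
\]
The Riemann sum converges by $L^p$-continuity, so this is $\kappa h+o(h)$. Now use \eqref{eq:rep}.

\paragraph{Proof of (iii)}
The characterisation of $\kappa=0$ holds because $\Phi'_{t,T}(y_t)$ is invertible and $y$ is continuous. When $\kappa=0$, equation \eqref{eq:bracket} gives
\[
G(Y_{2k})[\Lambda_k]=\big(G(Y_{2k})-G(y_{k\delta})\big)[\Lambda_k]=\cR(1).
\]
Lemma \ref{lem:stab}(a) applied to \eqref{eq:zeta} gives $\zeta_k=O(h)$, and \eqref{eq:rep} completes the proof.\qed

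\subsection{Weak convergence: proof of Theorem \ref{thm:weak}}\label{app:weak}

We keep the notation of Appendix \ref{app:strong}.

\paragraph{Local expansion}
By symmetry and Brownian scaling, the mean of \eqref{eq:sig} is a formal power series
\[
\cK(\delta)=\E\,\Xi_k=\sum_{a\ge0}\delta^aL_a.
\]
The $L_a$ are differential operators that preserve $\cP$. We have $L_0=1$, and $L_1=\cL$ by \eqref{eq:gen}. Lemma \ref{lem:taylor}, used to weight $2m+3$, gives
\begin{equation}\label{eq:weakloc}
\E_k\psi(S_{k+1})=\sum_{a\le m+1}\delta^aL_a\psi(S_k)+O(h^{m+2}).
\end{equation}
The bound is uniform over families of $\psi\in\cP$ with common derivative bounds.

\paragraph{Global expansion}
Given $\psi\in\cP$, we seek a formal series $\psi^\delta=\sum_{j\ge0}\delta^j\psi_j(t,S)$ with coefficients in $\cP$ such that
\begin{equation}\label{eq:formal}
\cK(\delta)\psi^\delta=\exp(\delta\partial_t)\psi^\delta,\qquad\psi^\delta(0,\cdot)=\psi.
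\end{equation}
The coefficient of $\delta^{n+1}$ in this equation reads
\[
\partial_t\psi_n=\cL\psi_n+\sum_{j<n}\Big(L_{n+1-j}-\frac{\partial_t^{\,n+1-j}}{(n+1-j)!}\Big)\psi_j.
\]
So \eqref{eq:formal} has exactly one solution, obtained recursively, and $\psi_0(t,S_0)=\E\psi(\bar y_t)$.

Let $\widehat\psi=\sum_{j\le m}\delta^j\psi_j$. The equations for $n\le m$, together with \eqref{eq:weakloc} and Taylor's theorem in $t$, give
\[
\E\widehat\psi(t,S_{j+1})=\E\widehat\psi(t+\delta,S_j)+O(h^{m+2}),\qquad0\le t\le T-\delta.
\]
Take $t=(k-j-1)\delta$ and sum over $j<k$. Uniformly in $k\delta\le T$,
\begin{equation}\label{eq:weakglob}
\E\psi(S_k)=\E\psi(\bar y_{k\delta})+\sum_{j=1}^m\delta^j\psi_j(k\delta,S_0)+O(h^{m+1}).
\end{equation}
With $\psi=\varphi\circ\pi$ and $k=N/2$, this is the claimed expansion for even $N$.

\paragraph{Additive noise}
The noise letters are now constant vector fields, so they commute as operators. With $\mathcal D=\frac12\sum_{i\ge1}U_i^2$,
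\[
\E[\mathsf A(u)\mathsf B(u)]=\E\exp\Big(\sum_{i\ge1}u^iU_i\Big)=\exp(h\mathcal D),
\]
and the same holds for $\mathsf B(v)\mathsf A(v)$. Since $u$ and $v$ are independent, \eqref{eq:sig} gives
\[
\cK(\delta)=\exp(hA_0)\exp(h\mathcal D)\exp(2hB_0)\exp(h\mathcal D)\exp(hA_0).
\]
This product is palindromic, so $\cK(\delta)\cK(-\delta)=1$ as formal series.

Replace $\delta$ by $-\delta$ in \eqref{eq:formal} and apply $\cK(\delta)\exp(\delta\partial_t)$ to both sides. As $\partial_t$ commutes with $\cK$, we find that $\psi^{-\delta}$ also solves \eqref{eq:formal}. By uniqueness, $\psi_j=0$ for all odd $j$. In particular the error in \eqref{eq:weakglob} is $O(h^2)$ for every $\psi\in\cP$.

\paragraph{Odd $N$}
Let $N=2k+1$ and $\psi=\varphi\circ\pi$. By Lemma \ref{lem:split}, $\varphi(Y_N)=\psi(\sfb_{x_{2k}}\sfa_{x_{2k}}S_k)$. This last step has signature $\exp(hA_0)\mathsf A(u)\mathsf B(u)\exp(hB_0)$. Lemma \ref{lem:taylor} gives $\E\varphi(Y_N)=\E\psi(S_k)+O(h)$ in general, and
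\[
\E\varphi(Y_N)=\E\psi(S_k)+h\,\E\cL\psi(S_k)+O(h^2)
\]
for additive noise. By It\^o's formula the same expansions hold for $\E\varphi(y_T)$, with $\bar y_{k\delta}$ in place of $S_k$. Applying \eqref{eq:weakglob} to $\psi$ and to $\cL\psi$ proves both error bounds.\qed

\subsection{The shifted method: proof of Theorem \ref{thm:shift}}\label{app:shift}

In this section $\delta=h$ and $y_n=y_{t_n}$. Put
\[
F_n^*=f(y_n+\sigma\eta_n),\qquad\Gamma_n=f'(y_n)\sigma,\qquad\Theta_n[M]=\sum_{i,j}M^{ij}f''(y_n)(\sigma_i,\sigma_j),
\]
where $\sigma_i$ are the columns of $\sigma$. For $0<n<N$, the shift $\eta_n$ is centred, $\cF_{t_{n+1}}$-measurable and independent of $\cF_{t_{n-1}}$. The definition of $c$ gives
\begin{equation}\label{eq:cov}
\E[\Delta W_n\otimes r_n]=-chI,\qquad\E[\eta_n\otimes\eta_n]=2\big(\tfrac1{48}+c^2\big)hI=2chI\quad(0<n<N).
\end{equation}
Terms involving $\eta_n$ depend on two steps. To sum them we apply \eqref{eq:B} to the even and the odd indices separately.

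\begin{lemma}[Quadrature error]\label{lem:quad}
For $0\le n\le N$,
\[
q_n:=\frac h2\sum_{j<n}(F_j^*+F_{j+1}^*)-\int_0^{t_n}f(y_t)\,\dd t=O(h^{3/2}).
\]
\end{lemma}
\begin{proof}
Let $n\ge1$. Write $\sum'$ for a sum over $0\le j\le n$ in which the two end terms have weight $\frac12$. Taylor's theorem gives
\[
F_j^*=f(y_j)+\Gamma_j\eta_j+\tfrac12\Theta_j[\eta_j\otimes\eta_j]+O(h^{3/2}).
\]
So $q_n=q^{(0)}+q^{(1)}+q^{(2)}+O(h^{3/2})$, where
\[
q^{(0)}=h{\sum}'f(y_j)-\int_0^{t_n}f(y_t)\,\dd t,\qquad q^{(1)}=h{\sum}'\Gamma_j\eta_j,\qquad q^{(2)}=\frac h2{\sum}'\Theta_j[\eta_j\otimes\eta_j].
\]

For $q^{(0)}$, let $0\le s\le h$ and $w_s=W_{t_j+s}-W_{t_j}$. Then
\[
f(y_{t_j+s})=f(y_j)+\Gamma_jw_s+sf'(y_j)f(y_j)+\tfrac12\Theta_j[w_s\otimes w_s]+O(h^{3/2}).
\]
The trapezoidal error for the term $\Gamma_jw_s$ is $-h\Gamma_jH_j$. The other explicit terms have conditional means that are affine in $s$, and on these the rule is exact. So the error on step $j$ is $-h\Gamma_jH_j+\cR(3/2)$, and
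\[
q^{(0)}=-h\sum_{j<n}\Gamma_jH_j+O(h^{3/2}).
\]

For $q^{(1)}$, collect the terms belonging to each step:
\[
q^{(1)}=h\sum_{j<n}(\Gamma_j\ell_j+\Gamma_{j+1}r_j)+h\Gamma_n\big(\tfrac12\eta_n-r_{n-1}\big).
\]
The last term is $O(h^{3/2})$. We have $\ell_j+r_j=H_j$ and $\Gamma_{j+1}r_j=\Gamma_jr_j+\Theta_j[\Delta W_j\otimes r_j]+O(h^{3/2})$. By \eqref{eq:cov}, step $j$ contributes $h\Gamma_jH_j-ch^2\Theta_j[I]+\cR(3/2)$. Hence
\[
q^{(1)}=h\sum_{j<n}\Gamma_jH_j-ch^2\sum_{j<n}\Theta_j[I]+O(h^{3/2}).
\]

In $q^{(2)}$ the two end terms are $O(h^2)$. In the other terms replace $\Theta_j$ by $\Theta_{j-1}$, at a total cost of $O(h^{3/2})$. By \eqref{eq:cov}, the variables $\frac h2\Theta_{j-1}[\eta_j\otimes\eta_j-2chI]$ have mean zero given $\cF_{t_{j-1}}$. They are $O(h^2)$, so their sum over each parity class is $O(h^{3/2})$. Hence
\[
q^{(2)}=ch^2\sum_{j<n}\Theta_j[I]+O(h^{3/2}).
\]
The explicit terms in $q^{(0)}$, $q^{(1)}$ and $q^{(2)}$ sum to zero.
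\end{proof}

\paragraph{Error in $Z$}
The first line of \eqref{eq:shift} says that
\begin{equation}\label{eq:pair}
Z_{n+1}+Z_n=2Y_n+hF_n+\sigma\Delta W_n.
\end{equation}
Subtract the same identity at $n-1$ and use the second line of \eqref{eq:shift}. This gives
\[
Z_{n+1}=Z_{n-1}+2hF_n+\sigma(\Delta W_{n-1}+\Delta W_n),\qquad Z_1=y_0+hF_0+\sigma\Delta W_0.
\]
When we iterate, the noise terms in $Z_n$ sum to $\sigma W_{t_n}$. So linear growth of $f$ and Gronwall's inequality give $Z_n=O(1)$.

Put $\eps_n=Z_n-y_n$. Then $F_n-F_n^*=M_n\eps_n$ with the tame matrix $M_n=\int_0^1f'(y_n+\sigma\eta_n+s\eps_n)\,\dd s$. We have $\eps_0=0$, $\eps_1=O(h)$, and
\[
\eps_{n+1}=\eps_{n-1}+2hM_n\eps_n+\rho_n,\qquad\rho_n=2hF_n^*-\int_{t_{n-1}}^{t_{n+1}}f(y_t)\,\dd t.
\]
Expanding $f$ at $y_{n-1}$ gives $\rho_n=\Gamma_{n-1}\xi_n+O(h^2)$. Here $\xi_n=O(h^{3/2})$ is a centred Gaussian vector that is $\cF_{t_{n+1}}$-measurable and independent of $\cF_{t_{n-1}}$. So the partial sums of $\rho_n$ over each parity class are $O(h)$. Lemma \ref{lem:stab}(b) gives $\eps_n=O(h)$.

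\paragraph{Error in $Y$}
Put $\zeta_n=Y_n-y_n$. Summing the second line of \eqref{eq:shift} gives
\[
\zeta_n=q_n+\frac h2\sum_{j<n}(M_j\eps_j+M_{j+1}\eps_{j+1}).
\]
Both $M_j$ and $M_{j+1}$ equal $f'(y_j)+O(h^{1/2})$, and $\eps_j,\eps_{j+1}=O(h)$. By \eqref{eq:pair},
\[
\eps_j+\eps_{j+1}=2\zeta_j+hF_j-\int_{t_j}^{t_{j+1}}f(y_t)\,\dd t=2\zeta_j+O(h^{3/2}).
\]
Together with Lemma \ref{lem:quad}, this yields
\[
\zeta_n=h\sum_{j<n}f'(y_j)\zeta_j+O(h^{3/2}).
\]
Lemma \ref{lem:stab}(b) gives $\zeta_n=O(h^{3/2})$.\qed

\subsection{Arbitrary order: proof of Theorem \ref{thm:any}}\label{app:any}

Work in the free algebra on the letters $A_i,B_i$, modulo words of weight above $m=2q$. Let $\mathbb G$ be the set of exponentials of Lie polynomials in the letters. It is a group by the Baker--Campbell--Hausdorff formula. Chen's theorem, that a Stratonovich signature is the exponential of a Lie series, shows that the truncation of $\X_k$ lies in $\mathbb G$ almost surely \cite[Chapters 7 and 13]{FV}.

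For $\Xi\in\mathbb G$ put $\|\Xi\|=\max_{1\le|\omega|\le m}|\Xi^\omega|^{1/|\omega|}$. Then
\begin{equation}\label{eq:norm}
\|\Xi\Xi'\|\le C(\|\Xi\|+\|\Xi'\|),\qquad\|\exp(sE)\|\le|s|^{1/|E|},\qquad\|\X_k\|=O(h^{1/2}).
\end{equation}
The next lemma is a standard quantitative form of Chow's theorem. We include the proof because the weights matter here.

\begin{lemma}[Factorisation]\label{lem:chow}
There are letters $E_1,\dots,E_L$ and Borel functions $s_j\colon\mathbb G\to\R$, depending only on $d$ and $m$, such that every $\Xi\in\mathbb G$ satisfies
\[
\Xi=\exp(s_1(\Xi)E_1)\cdots\exp(s_L(\Xi)E_L),\qquad|s_j(\Xi)|\le C\|\Xi\|^{|E_j|}.
\]
\end{lemma}
\begin{proof}
Suppose that $\Xi-1$ contains only weights at least $r$. Its part of weight $r$ equals that of $\log\Xi$. We can therefore write this part as $\sum_b\lambda_bb$, where $b$ runs over a fixed basis of nested brackets of weight $r$ and $|\lambda_b|\le C\|\Xi\|^r$.

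Let $R=1+z+\cdots$ and $R'=1+z'+\cdots$, where $z,z'$ are homogeneous and the dots denote higher weights. Then
\[
RR'R^{-1}R'^{-1}=1+(RR'-R'R)R^{-1}R'^{-1}=1+[z,z']+\cdots.
\]
In the bracket $b$, replace each letter $E$ by $\exp(|\lambda_b|^{|E|/r}E)$, give the first parameter the sign of $\lambda_b$, and replace each Lie bracket by a group commutator. The result equals $1+\lambda_bb+\cdots$. It is a product of exponentials of a fixed list of letters, and its parameters obey the required bound.

Let $R_r$ be the product of these elements over $b$. Then $R_r^{-1}\Xi-1$ contains only weights at least $r+1$, and $\|R_r^{-1}\Xi\|\le C\|\Xi\|$ by \eqref{eq:norm}. Applying this reduction for $r=1,\dots,m$ in turn gives $\Xi=R_1\cdots R_m$.
\end{proof}

\paragraph{The shear scheme}
On block $k$, let $\tau\in\{-1,1\}$ be the sign of the increment of $W^1$. Apply Lemma \ref{lem:chow} to the signature $\X_k$ computed with $\tau W$ in place of $W$. Then multiply the parameters of the noise letters by $\tau$. By \eqref{eq:norm}, the resulting parameters satisfy $s_j^{(k)}=O(h^{|E_j|/2})$.

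Multiplying the noise letters by $\tau$ is an automorphism of the algebra, so $\Xi_k^\omega=\X_k^\omega$ for $|\omega|\le2q$. Under $W\mapsto-W$, the path $\tau W$ is almost surely unchanged. Hence the noise parameters change sign and the time parameters do not. A word of weight $2q+1$ has an odd number of noise letters, so $\E\Xi_k^\omega=0=\E\X_k^\omega$ for such words. Lemma \ref{lem:global} now gives
\begin{equation}\label{eq:orderq}
S_k-\bar y_{k\delta}=O(h^q).
\end{equation}

\paragraph{The inputs}
Merge neighbouring shears of the same type, and add identity shears at the ends if necessary. The map of one block becomes
\[
\sfa_{z_K}\,\sfb_{z_{K-1}}\,\sfa_{z_{K-2}}\cdots\sfb_{z_1}\,\sfa_{z_0},\qquad z_j\in\R^{1+d},
\]
where $K$ is even and depends only on $d$ and $q$. The one-letter words $A_i$ and $B_i$ have weight at most $2\le2q$. Their coefficients in $\Xi_k$ thus both equal the increment of $X^i$ over the block, which gives
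\[
\sum_{j\text{ even}}z_j=\sum_{j\text{ odd}}z_j.
\]
Define $x_0=z_0$ and $x_j=z_j-x_{j-1}$ for $1\le j<K$. The last display says exactly that $x_{K-1}=z_K$. So the block map is
\[
\sfa_{x_{K-1}}\,\sfb_{x_{K-2}+x_{K-1}}\cdots\sfa_{x_1+x_2}\,\sfb_{x_0+x_1}\,\sfa_{x_0}.
\]
By Lemma \ref{lem:split}, this is $K$ steps of \eqref{eq:rh} with inputs $x_0,\dots,x_{K-1}$. Therefore $S_k=(Z_{kK},\,2Y_{kK}-Z_{kK})$, and \eqref{eq:orderq} proves the theorem.\qed

\section{Calculation for Section \ref{sec:example}}\label{app:example}

The quadratic drift of this example lies outside $\cC$, so we compute directly. On step $n$ write $w=\Delta W_n$ and $W_{t_n+sh}=W_{t_n}+sw+b_s$ for $s\in[0,1]$. The Brownian bridge $b$ is independent of $w$ and has covariance $h(\min(s,s')-ss')$. Put
\[
H=\int_0^1b_s\,\dd s,\qquad M=\int_0^1\big(\tfrac12-s\big)b_s\,\dd s,\qquad R=\int_0^1b_s^2\,\dd s.
\]
Then
\begin{equation}\label{eq:exact}
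\frac1h\int_{t_n}^{t_{n+1}}W_t^2\,\dd t=W_{t_n}^2+W_{t_n}(w+2H)+\tfrac13w^2+wH-2wM+R.
\end{equation}
The covariance of $b$ and Wick's formula give $\E R=h/6$, $\E[R|H]=\frac65H^2+\frac h{15}$, and
\[
\operatorname{Var}M=\frac h{720},\qquad\operatorname{Var}R=\frac{h^2}{45},\qquad\operatorname{Cov}(R,H^2)=\frac{h^2}{60},\qquad\operatorname{Var}H^2=\frac{h^2}{72}.
\]

\paragraph{The shifted method}
The first coordinate is exact, and the second is $h\sum'(W_{t_n}+\eta_n)^2$. Expand the square, subtract \eqref{eq:exact}, and use $c-c^2=\frac1{48}$. The error is
\[
h\sum_{\text{steps}}\big(\tfrac18w^2+2wM+\tfrac12H^2-R\big)+2h\sum_{n=1}^{N-1}r_{n-1}\ell_n+h(\ell_0^2+r_{N-1}^2).
\]
The last term is $O(h^2)$. The summands of the two sums are centred and pairwise uncorrelated. Each bracket in the first sum has variance
\[
\Big(\frac1{32}+\frac1{180}+\frac1{288}-\frac1{60}+\frac1{45}\Big)h^2=\frac{11}{240}h^2,
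\]
and each $2r_{n-1}\ell_n$ has variance $4c^2h^2$. So the mean-square error is $\big(\frac{11}{240}+4c^2+o(1)\big)Th^3$.

\paragraph{The lower bound}
The best estimator based on all pairs $(\Delta W_n,H_n)$ is the conditional expectation. Time reversal of the bridge negates $M$ and preserves $H$ and $R$. So given $(w,H)$, the variable $M$ is centred and uncorrelated with $R$. By \eqref{eq:exact}, the expected conditional variance on each step is
\[
\Big(\frac1{180}+\frac1{45}-\frac1{50}\Big)h^4=\frac7{900}h^4.
\]
The steps are conditionally independent, so the least possible mean-square error is $\frac7{900}Th^3$. Replacing $h$ by $2h$ gives the bound in Section \ref{sec:example}.

\end{document}
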